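# Nonuniform β-Mixing and the Bracketing Central Limit Theorem: One Future Observation versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bracketing central limit theorem of Doukhan, Massart and Rio assumes summable β-mixing coefficients between the past and the whole future. We show that two future observations are enough, and we construct examples showing that one is not. Given a positive, nonincreasing, summable bound $(\beta_k)$ on the one-point coefficients, the theorem remains true if and only if $\sum_i\beta_{a^{i+1}}/\beta_{a^i}<\infty$ for some integer $a\ge2$. This excludes every polynomial rate. We also characterize the rearrangement invariant norms that can be used instead of theirs. For the rate $(k+1)^{-b}$, $b>1$, we find the sharp entropy integral in their norm.

## 1 Introduction

For independent observations, Ossiander [16] proved that the empirical process converges when the square root of the $\mathbb L^2$ bracketing entropy is integrable. Her proof, like that of Bass [2] for set-indexed sums, combines chaining with adaptive truncation. In 1995, Doukhan, Massart and Rio [12] obtained the same theorem under summable β-mixing coefficients, with brackets measured in a norm $\|\cdot\|_{2,\beta}$ built from these coefficients.

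Dedecker and Louhichi [9] reduced this method to maximal inequalities over finite classes. They also considered the nonuniform coefficients $\beta_{\infty,j}$ and $\phi_{\infty,j}$, which compare the past with only $j$ future observations. Three different coefficients appear in their treatment of β-mixing. Finite-dimensional convergence uses $\beta_{\infty,1}$, a nonrandom limiting covariance follows from $\beta_{\infty,2}$, and tightness uses $\beta_{\infty,\infty}$ through a coupling of long blocks. This leaves open how many future observations are needed for tightness.

Later bracketing results include those of Ben Hariz [3], Deb and Mukherjee [5], and Dedecker, Kroll, Merlevède and Wendler [8]. Their mixing assumptions again concern the whole future. Two-point coefficients restricted to half-lines or quadrants were used for empirical distribution functions in [10] and [7]. The one-point β-coefficient appears in the generalization bounds of Barrera and Gobet [1]. We know of no earlier result separating $\beta_{\infty,1}$ from $\beta_{\infty,2}$ in the bracketing theorem.

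We show that, in the β-mixing case of Theorem 5.2 of [9], one can always replace $\beta_{\infty,\infty}$ by $\beta_{\infty,2}$, but in general not by $\beta_{\infty,1}$. The failure occurs for absolutely regular sequences and uniformly bounded classes, and even for some rates faster than every power.

The mechanism is as follows. For a long stretch of time, the sequence selects a region of the state space in which it repeats its values. A single observation has the same law whatever the selection, so $\beta_{\infty,1}$ only records the average amount of repetition. The supremum over the class, however, finds the selected region. A duality argument shows that, for rearrangement invariant norms, there is no other obstruction.

Section 2 fixes the notation and Section 3 states the results. Section 4 proves a maximal inequality without coupling. The counterexamples are built in Section 5. Section 6 contains the chaining and the matching positive results. Three analytic lemmas are left to the Appendix.

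## 2 Mixing coefficients, brackets and weak convergence

Let $X=(X_i)_{i\in\mathbb Z}$ be strictly stationary, with values in a Polish space and marginal law $P$. Put $\mathcal M_i=\sigma(X_l,\,l\le i)$ and
$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Pf\big).$$
Write $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The coefficients of [9] are
$$\beta_{\infty,j}(k)=\sup_{k\le i_1\le\dots\le i_j}\mathbb E\,d\Big(\mathrm{Law}(X_{i_1},\dots,X_{i_j}\mid\mathcal M_0),\ \mathrm{Law}(X_{i_1},\dots,X_{i_j})\Big).$$
The sequence is absolutely regular if $\beta_{\infty,\infty}(k)=\sup_j\beta_{\infty,j}(k)$ tends to zero.

A *rate* is a positive, nonincreasing, summable sequence $\beta=(\beta_k)_{k\ge0}$ with $\beta_0=1$. We denote by $\mathcal S_j(\beta)$ the family of stationary sequences such that $\beta_{\infty,j}(k)\le\beta_k$ for all $k\ge1$. Set
$$\beta^{-1}(u)=\#\{k\ge0:\beta_k>u\},\qquad B(u)=\int_0^u\beta^{-1}=\sum_{k\ge0}(\beta_k\wedge u).$$
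With $Q_g(u)=\inf\{x\ge0:P(|g|>x)\le u\}$, the norm of [12] is given by
$$\|g\|_{2,\beta}^2=\int_0^1\beta^{-1}Q_g^2=\sum_{k\ge0}\int_0^{\beta_k}Q_g^2 .$$
In particular $\|\mathbf 1_A\|_{2,\beta}^2=B(P(A))$. For a sequence $t=(t_k)_{k\ge0}$ of nonnegative numbers, let
$$\Lambda(t,g)=\sum_{k\ge0}t_k\beta_k+\sum_{k\ge0}P(g^2-t_k)_+ .$$
Since $\int_0^uQ_g^2=\min_{x\ge0}\{xu+P(g^2-x)_+\}$, we have
$$\|g\|_{2,\beta}^2=\min_t\Lambda(t,g).\tag{2.1}$$
Adding the minimizers shows that
$$g^2\le\sum_ig_i^2\quad\text{implies}\quad\|g\|_{2,\beta}^2\le\sum_i\|g_i\|_{2,\beta}^2.\tag{2.2}$$

Let $\lambda$ be Lebesgue measure on $[0,1]$. A *symmetric norm* is a norm on the measurable functions on $[0,1]$, possibly infinite but finite on constants, such that $Q_f\le Q_g$ implies $\|f\|\le\|g\|$. On other probability spaces we set $\|g\|=\|Q_g\|$.

All classes $\mathcal F$ are pointwise bounded. Let $N(\mathcal F,u,\|\cdot\|)$ be the least number of brackets $[g,h]$ that cover $\mathcal F$, where $g,h$ have finite norm and $\|h-g\|\le u$. Put $\mathbb H=\log N$. We say that *$Z_n$ converges* if it converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. This follows from finite-dimensional convergence and asymptotic equicontinuity for a totally bounded semimetric ([17], Section 1.5).

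We shall use the following theorem of Dedecker [6]; see Theorem 5.1 of [9] and the comments after it. If $X\in\mathcal S_1(\beta)$ and $\|f\|_{2,\beta}<\infty$, then $Z_n(f)$ converges in law to a mixture of centered normal laws. If moreover $X$ is ergodic or belongs to $\mathcal S_2(\beta)$, the limit is normal with variance $\sum_{k\in\mathbb Z}\mathrm{Cov}(f(X_0),f(X_k))$. By the Cramér–Wold device, this settles finite-dimensional convergence throughout the paper.

## 3 From two future observations to one

**Definition 3.1.** A symmetric norm is *admissible for* $\mathcal S_j(\beta)$ if $Z_n$ converges whenever $X\in\mathcal S_j(\beta)$ and
$$\int_0^1\sqrt{\mathbb H(\mathcal F,u,\|\cdot\|)}\,du<\infty.\tag{3.1}$$
A *β-counterexample* consists of an absolutely regular $X\in\mathcal S_1(\beta)$ and a countable class $\mathcal F$ such that $\sup_{f\in\mathcal F}Z_n(f)$ is not bounded in probability.

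**Theorem 3.2.** *Let β be a rate.*

1. *The norm $\|\cdot\|_{2,\beta}$ is admissible for $\mathcal S_2(\beta)$, and the limit is Gaussian.*
2. *It is admissible for $\mathcal S_1(\beta)$ if and only if*
$$\sum_{i\ge0}\frac{\beta_{a^{i+1}}}{\beta_{a^i}}<\infty\quad\text{for some integer }a\ge2.\tag{L}$$
*If (L) fails, there is a β-counterexample whose class is uniformly bounded and satisfies (3.1) for $\|\cdot\|_{2,\beta}$.*

Condition (L) fails for every polynomial rate. Suppose that $\beta_k=k^{-(\log\log k)^\gamma}$ for large $k$, with $\gamma>0$. Then $\log(\beta_{a^i}/\beta_{a^{i+1}})\sim(\log a)(\log i)^\gamma$, so (L) holds exactly when $\gamma\ge1$.

The next theorem identifies the norms that do work with one future observation. We write $\Phi^*(y)=\sup_{x\ge0}(xy-\Phi(x))$.

**Theorem 3.3.** *Let β be a rate. A symmetric norm is admissible for $\mathcal S_1(\beta)$ if and only if there is a convex nondecreasing $\Phi:[0,\infty)\to[0,\infty]$, with $\Phi(0)=0$, such that*
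$$\sup_{\|g\|\le1}\int_0^1\Phi(g^2)\,d\lambda<\infty\qquad\text{and}\qquad\int_0^1\Phi^*(\beta^{-1})\,d\lambda<\infty.\tag{O}$$
*If (O) fails, there is a β-counterexample whose class is uniformly bounded and satisfies (3.1).*

Thus it is not enough for a norm to dominate $\|\cdot\|_{2,\beta}$: an Orlicz norm must fit between the two. Alternatively, one can keep $\|\cdot\|_{2,\beta}$ and strengthen the entropy condition.

**Theorem 3.4.** *Let $\beta_k=(k+1)^{-b}$ with $b>1$, and let $\chi(u)=u^{-1/b}$.*

1. *If $X\in\mathcal S_1(\beta)$ and $\int_0^1\chi(u)\sqrt{\mathbb H(\mathcal F,u,\|\cdot\|_{2,\beta})}\,du<\infty$, then $Z_n$ converges.*
2. *Let $H$ be finite and nonincreasing on $(0,1]$, with $H(u)\ge\log(e/u)$ and $\int_0^1\chi\sqrt H=\infty$. There is a β-counterexample with $\mathbb H(\mathcal F,u,\|\cdot\|_{2,\beta})=O(H(u))$ as $u\to0$.*

*For uniformly bounded classes, both statements hold with $\chi(u)=(\log(e/u))^{1/(2b)}$.*

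For general classes with entropy $O(u^{-\gamma})$, two future observations therefore allow every $\gamma<2$, while one allows exactly $\gamma<2-2/b$. For barely summable rates, even polynomial bracketing numbers are too large.

**Theorem 3.5.** *Let β be a rate.*

1. *If $X\in\mathcal S_1(\beta)$ and $N(\mathcal F,u,\|\cdot\|_{2,\beta})=O(u^{-p})$ for some $0<p<2$, then $Z_n$ converges.*
2. *Suppose that $B$ is slowly varying at zero, as is the case when $\beta_k\asymp k^{-1}(\log k)^{-c}$ with $c>1$. For any function $\kappa\ge1$ tending to infinity at zero, there is a β-counterexample with $N(\mathcal F,u,\|\cdot\|_{2,\beta})=O(u^{-2}\kappa(u))$.*

The first assertion is what classical chaining gives from second moments alone (see [17], Section 2.2). The second shows that, for these rates, the exponent $2$ cannot be exceeded.

**Remark 3.6.** In the counterexamples of Theorem 3.2, the finite-dimensional laws converge to those of a Gaussian process. By (4.4) below and Dudley's entropy theorem, this process has a tight version. So the failure does not come from the limit. Note also that (3.1) remains true for the smaller norm built from the actual coefficients $\beta_{\infty,1}(k)$.

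**Remark 3.7.** Orlicz norms already served as sufficient conditions in [12], under uniform coefficients. Taking $\Phi(x)=x^{b/(b-1)}$ with $b>1$ in Theorem 3.3, we see that bracketing in $\mathbb L^{2b/(b-1)}$ works as soon as $\sum k^{b-1}\beta_{\infty,1}(k)<\infty$. The proof also gives asymptotic equicontinuity for that norm. Since $\beta_{\infty,1}\le\phi_{\infty,n}$, this contains the conjecture at the end of Section 4.4 of [9] for every $n\ge2$.

## 4 From conditional variances to maximal inequalities

The difference between one and two future observations is the order of an infimum and a maximum. For a finite class $\mathcal G$, define
$$\rho_1(\mathcal G)^2=\inf_t\max_{g\in\mathcal G}\Lambda(t,g),\qquad\rho_2(\mathcal G)^2=\max_{g\in\mathcal G}\inf_t\Lambda(t,g)=\max_{g\in\mathcal G}\|g\|_{2,\beta}^2 .$$
Both $\rho_1$ and $\rho_2$ are homogeneous, and $\rho_2\le\rho_1$. If each member of $\mathcal G'$ is dominated in absolute value by a member of $\mathcal G$, then $\rho_j(\mathcal G')\le\rho_j(\mathcal G)$. For $x>0$, put
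$$U(x)=\min_{q\in\{0,1,2,\dots\}}(qx+\beta_q).$$
Then $0<U\le1$, $U(4x)\le4U(x)$, and $U(x)\to0$ as $x\to0$.

**Proposition 4.1.** *Let $j\in\{1,2\}$, $X\in\mathcal S_j(\beta)$ and $H\ge1$. If $\mathcal G$ consists of at most $e^H$ functions bounded by $m>0$, then*
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le C\Big(\rho_j(\mathcal G)\sqrt H+m\sqrt n\,U(H/n)\Big),\tag{4.1}$$
*where $C$ is an absolute constant.*

**Proof.** We prove the bound with $qH/n+\beta_q$ in place of $U(H/n)$. It is trivial for $q=0$, so let $q\ge1$. Put $\bar g=g-Pg$ and
$$I_l=\{(l-1)q+1,\dots,lq\}\cap[1,n],\qquad a_l=(l-2)q,$$
$$S_l(g)=\sum_{i\in I_l}\bar g(X_i),\qquad V(g)=\sum_l\mathbb E\big(S_l(g)^2\mid\mathcal M_{a_l}\big).$$
For $i\le i'$, let $P_{i,i'}$ be the law of $X_{i'}$ given $\mathcal M_i$, and let $b_{i,i'}=d(P_{i,i'},P)$. Then $\mathbb Eb_{i,i'}\le\beta_{i'-i}$. We first show that
$$\mathbb E\max_{g\in\mathcal G}V(g)\le v:=8n\big(\rho_j(\mathcal G)^2+qm^2\beta_q\big).\tag{4.2}$$

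*The case $j=1$.* Fix $t$ and $i\le i'$. Put $k=i'-i$ and $\psi=(g^2-t_k)_+$, so that
$$|g(x)g(y)|\le t_k+\tfrac12\psi(x)+\tfrac12\psi(y).$$
Integrate in $x$ against $\delta_{X_i}+P$, and in $y$ against $|P_{i,i'}-P|$. The latter measure has mass $2b_{i,i'}$ and is at most $P_{i,i'}+P$. This gives
$$\big|\mathbb E(\bar g(X_i)\bar g(X_{i'})\mid\mathcal M_i)\big|\le4t_kb_{i,i'}+\psi(X_i)+P_{i,i'}\psi+2P\psi.\tag{4.3}$$
Taking expectations, summing and using (2.1), we get
$$\mathbb EZ_n(g)^2\le8\|g\|_{2,\beta}^2\quad\text{for all }n,\tag{4.4}$$
whether or not $g$ is bounded.

Now let $i,i'\in I_l$. Since $0\le\psi\le m^2$, conditioning (4.3) on $\mathcal M_{a_l}$ yields
$$\mathbb E(\bar g(X_i)\bar g(X_{i'})\mid\mathcal M_{a_l})\le4t_k\mathbb E(b_{i,i'}\mid\mathcal M_{a_l})+4P(g^2-t_k)_++m^2(b_{a_l,i}+b_{a_l,i'}).$$
The random terms on the right do not depend on $g$. Summing over pairs and blocks, we obtain
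$$\mathbb E\max_gV(g)\le8n\max_g\Lambda(t,g)+2nqm^2\beta_q .$$
The infimum over $t$ gives (4.2).

*The case $j=2$.* For $i,i'\in I_l$, the conditional expectation of $\bar g(X_i)\bar g(X_{i'})$ given $\mathcal M_{a_l}$ exceeds its mean by at most $8m^2$ times the distance between the conditional and unconditional laws of $(X_i,X_{i'})$. This distance does not depend on $g$, and its mean is at most $\beta_q$. Together with (4.4), applied to each block, this gives (4.2).

*Conclusion.* Let $D_l(g)=S_l(g)-\mathbb E(S_l(g)\mid\mathcal M_{a_l})$. The subtracted terms satisfy
$$\mathbb E\max_g\sum_l|\mathbb E(S_l(g)\mid\mathcal M_{a_l})|\le2mn\beta_q.$$
The $D_l(g)$ with $l$ of a given parity are martingale differences bounded by $2mq$. Call their sum $M(g)$. As in Freedman [13], the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp\big(\pm zM(g)-z^2V(g)\big)\le1\qquad\text{for }0<z\le1/(2mq).$$
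By Jensen's inequality and (4.2), $\mathbb E\max_g|M(g)|\le2H/z+zv$. With $z=\min(1/(2mq),\sqrt{H/v})$, this is at most $4mqH+3\sqrt{Hv}$. It remains to divide by $\sqrt n$ and to use $2\sqrt{Hq\beta_q}\le qH/\sqrt n+\sqrt n\beta_q$. ∎

## 5 Counterexamples

### 5.1 A sequence with random holding times

Let $\mathcal X=[0,1]^2\times\{-1,1\}$, with its uniform law $P$. For a bounded $g\ge0$ on $[0,1]$ and an integer $h\ge1$, let $\mathcal C(g,h)$ be the set of the $2^h$ functions
$$(x,y,\varepsilon)\mapsto\varepsilon\,g(x)\,\sigma(y),$$
where $\sigma$ equals $1$ or $-1$ on each of $h$ equal intervals partitioning $[0,1]$. Put $\mathcal C(g,0)=\{0\}$. Sums of classes are Minkowski sums. A *weight* is a bounded measurable function from $[0,1]$ to $\{0,1,2,\dots\}$.

State-dependent holding times are a classical source of lower bounds; see [11]. Here the holding time function is itself random, and it is redrawn only rarely.

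**Proposition 5.1.** *Let β be a rate, $\mathcal F$ a countable class on $\mathcal X$, and $C_0\ge1$. Suppose that, for every $A>0$, there are a random index θ with finitely many values, weights $w_\theta$, and finite sums $\mathcal F_\theta=\sum_s\mathcal C(g_{\theta,s},h_s)$ contained in $\mathcal F$, such that*
$$\mathbb E\,\lambda(w_\theta>k)\le C_0\beta_k\quad\text{for all }k\ge1,\tag{5.1}$$
$$\sum_s\Big(h_s\int w_\theta\,g_{\theta,s}^2\,d\lambda\Big)^{1/2}\ge A\quad\text{for all }\theta.\tag{5.2}$$
*Then there is a sequence $X$ with marginal $P$ such that $(X,\mathcal F)$ is a β-counterexample.*

**Proof.** *Words.* Given a weight $w$, let $\tilde w$ be the largest power of two not exceeding $w\vee1$. We view it as a function on $\mathcal X$. Then $\tilde w\ge w/2$, and $P(\tilde w>k)\le\lambda(w>k)$ for $k\ge1$.

Let $L\ge\sup\tilde w$ be a power of two. For each dyadic subinterval $I$ of $\{1,\dots,L\}$, draw independently $\xi_I$ with law $P(\,\cdot\mid\tilde w\le|I|)$. If the conditioning event is null, use $P$; such intervals will play no role. Call $I$ *full* if $\tilde w(\xi_I)=|I|$. Set $V_i=\xi_I$, where $I$ is the largest full interval containing $i$. We call $(V_1,\dots,V_L)$ a *$w$-word*.

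Let $\pi_l=P(\tilde w\le2^l)$. When $\pi_l>0$, an interval of length $2^l$ fails to be full with probability $\pi_{l-1}/\pi_l$. These ratios telescope, so $V_i$ is almost surely defined, and:

$(*)$ With probability $\pi_l$, no interval containing $i$ and longer than $2^l$ is full. Given the variables attached to these intervals, on that event, $V_i$ has law $P(\,\cdot\mid\tilde w\le2^l)$.

In particular $V_i$ has law $P$. The maximal full interval containing $i$ has length $\tilde w(V_i)$, and distinct intervals carry independent signs $\varepsilon$. Hence, for bounded $f$ that is odd in $\varepsilon$,
$$\mathbb E\Big(\sum_{i\le L}f(V_i)\Big)^2=L\,P(\tilde wf^2).\tag{5.3}$$

*The supremum over a long word.* Take $w=w_\theta$. Consider the functions $\varepsilon g_{\theta,s}(x)\mathbf 1_J(y)$, where $J$ runs over the $h_s$ equal intervals. The maximum of $L^{-1/2}\sum_if(V_i)$ over $\mathcal F_\theta$ is the sum of the absolute values of the normalized sums of these functions.

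A long $w$-word is a concatenation of independent $w$-words of a fixed length. By the multivariate central limit theorem, the maximum converges in law, as $L\to\infty$, to $Y=\sum_{s,J}|G_{s,J}|$. By (5.3), $G_{s,J}$ is centered normal with variance $h_s^{-1}\int\tilde wg_{\theta,s}^2$.

By (5.2), $\mathbb EY\ge A/\sqrt\pi$. Minkowski's inequality gives $\|Y\|_2\le\sqrt{\pi/2}\,\mathbb EY$. The Paley–Zygmund inequality then gives $\mathbb P(Y>A/4)\ge1/(2\pi)$. So, for all large $L$ and every θ,
$$\mathbb P\Big(\max_{f\in\mathcal F_\theta}\sum_{i\le L}f(V_i)>\frac{A\sqrt L}4\Big)\ge\frac17.\tag{5.4}$$

*The sequence.* Put $\eta_r=2^{-r}/(2C_0)$ for $r\ge1$, and $\eta_0=1-\sum_{r\ge1}\eta_r$. Apply the hypothesis with $A_r=4r\sqrt{2r/\eta_r}$, and choose lengths $1=L_0<L_1<L_2<\cdots$ such that (5.4) holds for $(A_r,L_r)$, $r\ge1$.

A word of type $r\ge1$ is obtained by drawing the corresponding index θ, and then a $w_\theta$-word of length $L_r$. A word of type $0$ is a single draw from $P$, with weight zero. Give type $r$ the probability $p_r=\mu\eta_r/L_r$, where $\mu\le2$ is the normalizing constant. The mean length of a word is $\mu$.

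Let $X$ be the stationary concatenation of independent words with this law. The word covering a given time has type $r$ with probability $\eta_r$, and $X$ has marginal $P$. The current word, together with the position inside it, forms a stationary Harris recurrent Markov chain that regenerates at the end of each word. It is aperiodic because $p_0>0$. Such a chain is absolutely regular ([4], Section 3), and hence so is $X$.

*The one-point coefficients.* Let $\mathcal E$ be generated by the locations, types and weights of all the words. Let $\mathcal H$ be generated by $\mathcal E$ and all the $\xi_I$ whose intervals begin at a time at most $0$. Then $\mathcal M_0\subset\mathcal H$.

Fix $k\ge1$, condition on $\mathcal E$, and let $w$ be the weight of the word covering $k$. If this word does not cover $0$, the law of $X_k$ given $\mathcal H$ is $P$. Otherwise, let $2^l$ be the length of its smallest dyadic interval containing both $0$ and $k$. Then $2^l>k$, so
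$$v:=P(\tilde w\ge2^l)\le\lambda(w>k).$$
Among the intervals containing $k$, those revealed by $\mathcal H$ are exactly those of length at least $2^l$. By $(*)$, one of them is full with probability $v$. If none is full, the law of $X_k$ given $\mathcal H$ is $P(\,\cdot\mid\tilde w<2^l)$, which is at distance $v$ from $P$. By convexity of $d$ and (5.1),
$$\mathbb E\,d\big(\mathrm{Law}(X_k\mid\mathcal M_0),P\big)\le2\,\mathbb E\lambda(w>k)\le2\sum_{r\ge1}\eta_rC_0\beta_k=\beta_k.$$
Since β is nonincreasing, $X\in\mathcal S_1(\beta)$.

*Unboundedness.* Let $n_r=\lceil rL_r/\eta_r\rceil$, and consider the first word of type $r$ that begins at a positive time. By Wald's identity, the mean time between the end of the word covering $0$ and the end of this word is $\mu/p_r=L_r/\eta_r$. So this word lies in $[1,n_r]$ with probability tending to one. Its content is independent of its location.

Let $f^*$ achieve the maximum in (5.4) for this word. Reversing all the signs $\varepsilon$ outside the word preserves the law and does not change $f^*$. It changes the sign of the contribution of the other observations to $Z_{n_r}(f^*)$. Since $A_r\sqrt{L_r}/4\ge r\sqrt{n_r}$, we conclude that
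$$\liminf_{r\to\infty}\mathbb P\Big(\sup_{f\in\mathcal F}Z_{n_r}(f)>r\Big)\ge\frac1{14}.\qquad∎$$

### 5.2 General norms

We prove the necessity part of Theorem 3.3. Suppose that (O) fails. For each $r\ge1$, Lemma 7.2 provides a random pair $(w_\theta,g_\theta)$ such that (5.1) holds with $C_0=1$, and
$$\|g_\theta\|\le1,\qquad\int w_\theta g_\theta^2\ge16^r.$$
The index θ takes $J_r<\infty$ values, and $0\le g_\theta\le M_r$ for some finite $M_r\ge1$. Choose an integer $h_r\ge M_r^2\log(1+J_r)$, and put
$$a_r=2^{-r}h_r^{-1/2},\qquad\mathcal F_r=\bigcup_\theta\mathcal C(a_rg_\theta,h_r),\qquad\mathcal F=\bigcup_{r\ge1}\mathcal F_r .$$
This class is countable and uniformly bounded. For $\mathcal F_r$, the left side of (5.2) is at least $2^r$. So Proposition 5.1 applies.

It remains to check (3.1). Let $c=\|1\|$ and $u>0$. One constant bracket of size $u$ covers all the $\mathcal F_r$ with $2ca_rM_r\le u$. If $2a_r\le u$, then $\mathcal F_r$ is covered by the $J_r$ brackets $[-a_rg_\theta,a_rg_\theta]$. In any case it has at most $J_r2^{h_r}$ elements. Using $1+\sum x_r\le\prod(1+x_r)$, we get
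$$\sqrt{\mathbb H(\mathcal F,u,\|\cdot\|)}\le\sum_r\Big(\sqrt{\log(1+J_r)}\,\mathbf 1_{u<2ca_rM_r}+\sqrt{h_r}\,\mathbf 1_{u<2a_r}\Big).$$
The integral of the right side is at most $(2c+2)\sum_r2^{-r}$, as required.

By Lemma 7.3, condition (O) for $\|\cdot\|_{2,\beta}$ implies (L). So we have also proved the necessity part of Theorem 3.2.

### 5.3 Polynomial rates

We prove Theorem 3.4(2) for both choices of χ. Put $\alpha=1-1/b$. For $0<u<1$,
$$\tfrac12u^{-1/b}\le\beta^{-1}(u)\le u^{-1/b},\qquad\tfrac12u^\alpha\le B(u)\le u^\alpha/\alpha.\tag{5.5}$$
Let $K=10/\sqrt\alpha$ and $H_{-1}=0$. For $s\ge0$, define
$$H_s=\lceil H(1\wedge K2^{-s})\rceil,\qquad h_s=H_s-H_{s-1},\qquad c_s=2^{-s}\chi(2^{-s}).$$
The divergence of $\int\chi\sqrt H$ implies that of $\sum c_s\sqrt{H_s}$. Since $\sqrt{H_s}\le\sum_{i\le s}\sqrt{h_i}$ and $\sum_{s\ge i}c_s=O(c_i)$, it follows that
$$\sum_sc_s\sqrt{h_s}=\infty.\tag{5.6}$$
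As $H(u)\ge\log(e/u)$, the required entropy bound will follow from
$$\mathbb H(\mathcal F,K2^{-s},\|\cdot\|_{2,\beta})=O(s+H_{s-1}).\tag{5.7}$$

**General classes.** Here $c_s=2^{-\alpha s}$. For each $r\ge1$, use (5.6) to choose $S=S_r\ge1$ with $\sum_{s<S}c_s\sqrt{h_s}\ge4^r$. To each $v\in\{1,2,3,4\}^S$ attach an interval $I_v\subset[0,1]$ of length $u_v>0$. Choose the lengths so that, for a given $r$, any two differ by a factor of at least $4^S$. Take them small enough that all the intervals, for all $r$, can be made disjoint. Put
$$F_r=2^{-r-S}\sum_vu_v^{-\alpha/2}\mathbf 1_{I_v}.$$
Let θ be uniform on $\{1,2,3,4\}^S$, and let $\ell(v,\theta)$ be the length of the longest common prefix of $v$ and θ. Define
$$w_\theta=\sum_v\big\lfloor(4^{\ell(v,\theta)}/u_v)^{1/b}\big\rfloor\mathbf 1_{I_v},\qquad g_{\theta,s}=F_r\sum_{v:\,\ell(v,\theta)=s}\mathbf 1_{I_v},$$
$$\mathcal F_r=\bigcup_\theta\sum_{s=0}^{S-1}\mathcal C(g_{\theta,s},h_s),\qquad\mathcal F=\bigcup_r\mathcal F_r.$$

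On $I_v$, we have $w_\theta>k$ if and only if $4^{\ell(v,\theta)}\ge u_v/\beta_k$. Also $\mathbb P(\ell(v,\theta)\ge s)=4^{-s}$ for $0\le s\le S$. Hence
$$\mathbb E\lambda(w_\theta>k)\le\sum_v(u_v\wedge\beta_k)\mathbf 1_{u_v\le4^S\beta_k}\le3\beta_k.$$
Indeed, the lengths not exceeding $\beta_k$ add up to at most $2\beta_k$, and at most one length lies in $(\beta_k,4^S\beta_k]$. This proves (5.1).

For $s<S$, exactly $3\cdot4^{S-s-1}$ indices $v$ satisfy $\ell(v,\theta)=s$. Therefore
$$\int w_\theta g_{\theta,s}^2\ge\tfrac12\,4^{s/b}\cdot3\cdot4^{S-s-1}\cdot4^{-r-S}\ge4^{-r-1}c_s^2.$$
The left side of (5.2) is at least $2^{r-1}$, so Proposition 5.1 applies.

To prove (5.7), fix $s\ge1$. If $s\ge S_r$, then $\mathcal F_r$ has at most $4^s2^{H_{s-1}}$ elements. If $s<S_r$, specify the first $s$ digits of θ and the summands of index less than $s$. There are at most $4^s2^{H_{s-1}}$ choices, because these digits determine $g_{\theta,0},\dots,g_{\theta,s-1}$. The remaining sum is bounded in absolute value by
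$$F_r\sum_{v:\,\ell(v,\theta)\ge s}\mathbf 1_{I_v}.$$
This function is determined by the same digits. By (2.2) and (5.5), its squared norm is at most $4^{-r-s}/\alpha$. Finally, the classes $\mathcal F_r$ with $r>s$ have the common envelope $\sum_{r>s}F_r$, whose squared norm is at most $4^{-s}/\alpha$. Thus $1+s4^s2^{H_{s-1}}$ brackets of size $K2^{-s}$ cover $\mathcal F$.

**Uniformly bounded classes.** Now $c_s\asymp2^{-s}s^{1/(2b)}$. Put $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Let $\theta_m$, $m\ge0$, be independent and uniform on $\{2^m,\dots,2^{m+1}-1\}$. For $s\ge2$, define $m(s)$ by $2^{m(s)+1}\le s<2^{m(s)+2}$, and put
$$g_{\theta,s}=2^{-s}2^{\alpha j/2}\mathbf 1_{I_j},\qquad\text{where }j=\theta_{m(s)}<s.$$
Then $g_{\theta,s}\le2^{-s/2}$ and $\|g_{\theta,s}\|_{2,\beta}\le2^{-s}/\sqrt\alpha$. The class
$$\mathcal F=\bigcup_{S\ge2}\bigcup_\theta\sum_{s=2}^S\mathcal C(g_{\theta,s},h_s)$$
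is countable and uniformly bounded. For a given $S$, take
$$w_\theta=\sum_{m\le m(S)}\big\lfloor2^{(m+\theta_m)/b}\big\rfloor\mathbf 1_{I_{\theta_m}}.$$
The numbers $v_j=2^{-j-\lfloor\log_2j\rfloor}$ satisfy $v_{j+1}\le v_j/2$. Hence
$$\mathbb E\lambda(w_\theta>k)\le\sum_jv_j\mathbf 1_{v_j\le\beta_k}\le2\beta_k.$$
Moreover, for $2\le s\le S$,
$$\int w_\theta g_{\theta,s}^2\ge\tfrac12\,2^{m(s)/b}4^{-s}\ge\tfrac18\,s^{1/b}4^{-s}.$$
By (5.6), condition (5.2) holds for any $A$ once $S$ is large. So Proposition 5.1 applies.

To prove (5.7), specify the $\theta_m$ with $m\le m(2s)=\lfloor\log_2s\rfloor$; there are at most $2^s$ choices. Specify also $S\wedge(s-1)$ and the summands of index less than $s$. The remaining sum is bounded in absolute value by
$$\sum_{i=s}^{2s}g_{\theta,i}+\sum_{i>2s}2^{-i/2}.$$
This function is determined by our choices, and its norm is at most $5\cdot2^{-s}/\sqrt\alpha$. Thus $s2^s2^{H_{s-1}}$ brackets of size $K2^{-s}$ cover $\mathcal F$.

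### 5.4 Barely summable rates

We prove Theorem 3.5(2). For $r\ge1$, put $h_r=16^r$, and choose an integer $J=J_r$ such that $\kappa(u)\ge2^{h_r}$ for $u\le J^{-1/2}$. Since $B$ is slowly varying and $B(0+)=0$, there are $1>u_1>\dots>u_{J+1}>0$ such that
$$B(u_j/J)\ge\tfrac34B(u_j),\qquad B(u_{j+1})\le\tfrac14B(u_j)\qquad(1\le j\le J).$$
We take these numbers smaller than all those used for earlier values of $r$. Let $I_j=(u_{j+1},u_j]$, and define
$$w_j(x)=\beta^{-1}(x/J)\mathbf 1_{I_j}(x),\qquad g_j=\frac{2^{-r}\mathbf 1_{I_j}}{\sqrt{JB(u_j)}},\qquad\mathcal F_r=\bigcup_{j\le J}\mathcal C(g_j,h_r).$$
For θ uniform on $\{1,\dots,J\}$, we have $\mathbb E\lambda(w_\theta>k)\le J^{-1}\lambda\{x:x<J\beta_k\}\le\beta_k$. Also
$$\int w_j=J\big(B(u_j/J)-B(u_{j+1}/J)\big)\ge\tfrac12JB(u_j),$$
so that $h_r\int w_jg_j^2\ge4^r/2$. Proposition 5.1 applies to $\mathcal F=\bigcup_r\mathcal F_r$.

We now count brackets of size $u\le1$. Note that $\|g_j\|_{2,\beta}^2\le4^{-r}/J$, and let $m=\lfloor4^{r-1}Ju^2\rfloor$.

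If $m\ge1$, split the indices into $\lceil J/m\rceil$ groups of at most $m$. By (2.2), each group gives a bracket $[-\sum g_j,\sum g_j]$ of size at most $u$. If $m=0$, then $u\le J^{-1/2}$, and $\mathcal F_r$ has at most $J2^{h_r}\le4^{1-r}u^{-2}\kappa(u)$ elements.

In both cases, $1+8\cdot4^{-r}u^{-2}\kappa(u)$ brackets cover $\mathcal F_r$. By (2.2) again, a single bracket covers all the $\mathcal F_r$ with $r>\lceil\log_2(2/u)\rceil$. The total is $O(u^{-2}\kappa(u))$.

## 6 Chaining

We use the adaptive truncation of [2] and [16], arranged as in Section 2.5 of [17]. We give the argument in full because $\rho_1$ measures a family of brackets rather than a single one. For this reason Theorem 3.3 of [9] does not apply directly.

**Proposition 6.1.** *Let $j\in\{1,2\}$ and $X\in\mathcal S_j(\beta)$, and suppose that $\|f\|_{2,\beta}<\infty$ for all $f\in\mathcal F$. For each large integer $s$, suppose given a partition of $\mathcal F$ into at most $\exp(2^s)$ cells. Suppose that each cell carries a function Δ such that $|f-f'|\le\Delta$ for all $f,f'$ in the cell, and let $\mathcal D_s$ be the set of these functions. If*
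$$\sum_s2^{s/2}\rho_j(\mathcal D_s)<\infty,$$
*then $Z_n$ is asymptotically $\|\cdot\|_{2,\beta}$-equicontinuous and converges.*

**Proof.** Put $e_s=\rho_j(\mathcal D_s)+2^{-s}$, and fix a large $r$. For $s\ge r$, let $\mathcal A_s$ be the common refinement of the partitions of levels $r,\dots,s$. It has at most $\exp(2^{s+1})$ cells. Let $\pi_sf$ be a fixed element of the cell of $f$ in $\mathcal A_s$. Let $\Delta_sf$ be the minimum of the functions Δ attached to $f$ at levels $r,\dots,s$. Then
$$\Delta_{s+1}f\le\Delta_sf,\qquad|f-\pi_sf|\le\Delta_sf,\qquad|\pi_{s+1}f-\pi_sf|\le\Delta_sf.$$

Set $x_s=2^s/n$, $u_s=U(x_s)$ and $m_s=\sqrt{2x_s}\,e_s/u_s$. By Lemma 7.1, $Q_{\Delta_sf}(u_s)\le m_s$, so that $P(\Delta_sf>m_s)\le u_s$. The same lemma then gives
$$\sqrt n\,P\big(\Delta_sf\,\mathbf 1_{\Delta_sf>m_s}\big)\le2^{(s+1)/2}\Big(\int_0^{u_s}\beta^{-1}Q_{\Delta_sf}^2\Big)^{1/2}\le2^{(s+1)/2}e_s.\tag{6.1}$$
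Choose $R>r$ with $\sqrt n\,e_R\le e_r$, and define pointwise $\nu=R\wedge\min\{s\ge r:\Delta_sf>m_s\}$. Then
$$f-\pi_rf=\sum_{s=r}^{R-1}(\pi_{s+1}f-\pi_sf)\mathbf 1_{\nu>s}+\sum_{s=r}^R(f-\pi_sf)\mathbf 1_{\nu=s}.\tag{6.2}$$
For the second sum, we use that $|g|\le h$ implies $|Z_n(g)|\le Z_n(h)+2\sqrt n\,Ph$, with $h=\Delta_sf\,\mathbf 1_{\nu=s}$.

*Control of the bounded terms.* Let $r\le s<R$. The functions $(\pi_{s+1}f-\pi_sf)\mathbf 1_{\nu>s}$ and $\Delta_{s+1}f\,\mathbf 1_{\nu=s+1}$ depend only on the cell of $f$ in $\mathcal A_{s+1}$. Both are dominated by $m_s\wedge\Delta_sf$. Apply Proposition 4.1 with $H=2^{s+2}$. For each of these two families, the expected maximum of $|Z_n|$ is at most
$$C\big(2^{s/2+1}e_s+4m_s\sqrt n\,u_s\big)\le8C\,2^{s/2}e_s.$$

*Control of the means.* For $r<s<R$, the quantity $\sqrt n\,P(\Delta_sf\,\mathbf 1_{\nu=s})$ is bounded by (6.1). For $s=R$, it is at most $\sqrt n\,e_R\le e_r$.

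*Control of the first level.* The term $s=r$ of the second sum in (6.2) contributes at most
$$2\sqrt n\sum_{\mathcal A_r}P\big(\Delta_rf\,\mathbf 1_{\Delta_rf>m_r}\big),$$
with one summand for each cell. As $n\to\infty$ we have $u_r\to0$, so this tends to zero by the first inequality in (6.1).

Altogether, with $\mathbb E^*$ denoting outer expectation,
$$\limsup_{n\to\infty}\mathbb E^*\sup_f|Z_n(f-\pi_rf)|\le C'\sum_{s\ge r}2^{s/2}e_s.\tag{6.3}$$
For each pair of cells of $\mathcal A_r$ containing two functions at distance at most δ, fix two such functions. By (4.4),
$$\mathbb E^*\sup_{\|f-g\|_{2,\beta}\le\delta}|Z_n(f-g)|\le4\,\mathbb E^*\sup_f|Z_n(f-\pi_rf)|+\sqrt8\,|\mathcal A_r|^2\delta.$$
Let $n\to\infty$, then $\delta\to0$, then $r\to\infty$. This proves equicontinuity. The class is totally bounded because $e_s\to0$, so $Z_n$ converges. ∎

**Corollary 6.2.** *Let $j\in\{1,2\}$, $X\in\mathcal S_j(\beta)$, and let $\mathcal F$ have an envelope $F$ with $\|F\|_{2,\beta}<\infty$. Let $\|\cdot\|$ be a symmetric norm. Let χ be positive and integrable on $(0,1]$, and put $\omega(\delta)=\int_0^\delta\chi$. Suppose that, for some constant $C$ and all $0<\delta\le1$,*
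$$\rho_j(\mathcal G)\le C\omega(\delta)\quad\text{for every finite }\mathcal G\subset\{g:|g|\le2F,\ \|g\|\le\delta\}.\tag{6.4}$$
*If $\int_0^1\chi(u)\sqrt{\mathbb H(\mathcal F,u,\|\cdot\|)}\,du<\infty$, then the conclusion of Proposition 6.1 holds.*

**Proof.** The numbers $\delta_s=\inf\{u:\mathbb H(\mathcal F,u,\|\cdot\|)\le2^s\}$ tend to zero. For large $s$, choose $\delta_s'\in(\delta_s,1]$ with $\omega(\delta_s')\le\omega(\delta_s)+2^{-s}$. A minimal cover by brackets of size $\delta'_s$ gives a partition into at most $\exp(2^s)$ cells. Take for Δ the minimum of $2F$ and the width of the bracket. Since $u<\delta_s$ implies $2^s<\mathbb H(\mathcal F,u,\|\cdot\|)$,
$$\sum_s2^{s/2}\omega(\delta_s)\le4\int_0^1\chi(u)\sqrt{\mathbb H(\mathcal F,u,\|\cdot\|)}\,du<\infty.\qquad∎$$

We now prove the positive statements of Section 3. A finite bracket cover always supplies an envelope of finite norm.

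**End of the proof of Theorem 3.2.** For $j=2$, condition (6.4) holds with $\chi=1$ by the definition of $\rho_2$. For $j=1$, it follows from (L) by Lemma 7.3.

**End of the proof of Theorem 3.3.** Assume (O). Since $\lambda(\beta^{-1}>k)=\beta_k>0$ for all $k$, the function $\Phi^*$ is finite. The sequence $t_k=\Phi^*(k+1)-\Phi^*(k)$ is nonnegative and nondecreasing, and
$$\sum_kt_k\beta_k=\int_0^1\Phi^*(\beta^{-1}),\qquad\sum_k(x-t_k)_+=\sup_{n\ge0}\big(nx-\Phi^*(n)\big)\le\Phi(x).\tag{6.5}$$
So $\Lambda(t,g)$ is bounded on the unit ball of $\|\cdot\|$. By homogeneity, $\|\cdot\|_{2,\beta}\le C\|\cdot\|$, and (6.4) holds with $j=1$ and $\chi=1$.

**Proof of Theorem 3.4(1).** Let $|g|\le2F$ and $\|g\|_{2,\beta}\le\delta\le1$. Put $a=\lceil\delta^{-2/b}\rceil$ and $t_k=Q_{2F}^2(\beta_{\lfloor k/a\rfloor})$. Then $P(g^2>t_k)\le\beta_{\lfloor k/a\rfloor}$, and hence
$$\sum_kP(g^2-t_k)_+\le\sum_k\int_0^{\beta_{\lfloor k/a\rfloor}}Q_g^2\le a\delta^2.$$
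We have $t_k=0$ for $k<a$. For $i\ge1$, we have $\sum_{\lfloor k/a\rfloor=i}\beta_k\le2^ba^{1-b}\beta_i$. Therefore
$$\sum_kt_k\beta_k\le2^ba^{1-b}\|2F\|_{2,\beta}^2.$$
Both bounds are $O(\delta^{2-2/b})$, and $t$ does not depend on $g$. This is (6.4) with $\chi(u)=u^{-1/b}$.

For a uniformly bounded class, we may assume by scaling that $|g|\le1$. Let $p=2b/(b-1)$. From $Q_g^2\le\delta^2/B$ and (5.5), we get $Q_g^{p-2}\le C\delta^{p-2}\beta^{-1}$ on $(0,1)$. Hence $P|g|^p\le C\delta^p$.

For $0<\tau\le1$, take $t_k=1\wedge\tau(k+1)^{b-1}$. At most $(g^2/\tau)^{1/(b-1)}$ of the $t_k$ are smaller than $g^2$. Also $t_k\beta_k=\min((k+1)^{-b},\tau/(k+1))$. It follows that
$$\Lambda(t,g)\le C\big(\tau\log(e/\tau)+\tau^{-1/(b-1)}\delta^p\big).$$
With $\tau=\delta^2(\log(e/\delta))^{1/b-1}$, the right side is $O(\delta^2(\log(e/\delta))^{1/b})$. This is (6.4) with $\chi(u)=(\log(e/u))^{1/(2b)}$.

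**Proof of Theorem 3.5(1).** Adding the minimizers in (2.1) gives $\rho_1(\mathcal G)^2\le\sum_{g\in\mathcal G}\|g\|_{2,\beta}^2$. For large $s$, the class is covered by at most $\exp(2^s)$ brackets of size $O(\exp(-2^s/p))$. Hence $\rho_1(\mathcal D_s)=O(\exp(-2^s(1/p-1/2)))$, and Proposition 6.1 applies.

## 7 Appendix

The first lemma is a variant of the truncation estimate of [12]; compare Lemma 7.1 of [9].

**Lemma 7.1.** *If $x>0$ and $u=U(x)$, then*
$$uQ_g(u)\le\int_0^uQ_g\le\sqrt{2x}\,\Big(\int_0^u\beta^{-1}Q_g^2\Big)^{1/2}.$$

**Proof.** The first inequality holds because $Q_g$ is nonincreasing. Since $\beta_k\ge u-kx$ for all $k$, we have $B(u)\ge\sum_{k\ge0}(u-kx)_+\ge u^2/(2x)$. Chebyshev's inequality for two nonincreasing functions, followed by the Cauchy–Schwarz inequality, gives
$$\int_0^u\beta^{-1}Q_g^2\ge\frac{B(u)}u\int_0^uQ_g^2\ge\frac{B(u)}{u^2}\Big(\int_0^uQ_g\Big)^2.\qquad∎$$

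The second lemma is a separation argument, in the spirit of Nikishin's theorem [15].

**Lemma 7.2.** *Suppose that a symmetric norm does not satisfy (O), and let $A>0$. There is a random pair $(w_\theta,g_\theta)$ with finitely many values, where $w_\theta$ is a weight and $g_\theta\ge0$ is bounded, such that*
$$\|g_\theta\|\le1,\qquad\int w_\theta g_\theta^2>A,\qquad\mathbb E\lambda(w_\theta>k)\le\beta_k\quad\text{for all }k\ge0.$$

**Proof.** Suppose that no such pair exists. Let $\mathcal W$ be the set of weights $w$ such that $\int wg^2>A$ for some bounded $g$ with $\|g\|\le1$.

Fix $K\ge1$, and consider the vectors $(\lambda(w>k))_{k<K}$, for $w\in\mathcal W$ with $w\le K$. By assumption, their convex hull does not meet $\{z\in\mathbb R^K:z_k\le\beta_k\text{ for all }k<K\}$. Separating these two convex sets gives numbers $t_k^K\ge0$ such that
$$\sum_{k<K}t_k^K\beta_k\le1\le\sum_{k<K}t_k^K\lambda(w>k)\qquad(w\in\mathcal W,\ w\le K).$$
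If there is no such $w$, take $t^K=0$. Since $t_k^K\le1/\beta_k$, a subsequence converges coordinatewise to some $t$. With $T(n)=\sum_{k<n}t_k$, we obtain
$$\int T(\beta^{-1})\le1,\qquad\int T(w)\ge1\quad\text{for all }w\in\mathcal W.$$

Let $w$ be any weight, and put $m=\lfloor\int T(w)\rfloor+1$. Split $[0,1]$ into $m$ sets $E_i$ with $\int_{E_i}T(w)<1$. As $T(0)=0$, none of the weights $w\mathbf 1_{E_i}$ belongs to $\mathcal W$. Thus, for bounded $g$ with $\|g\|\le1$,
$$\int wg^2\le Am\le A+A\int T(w).$$
Choose $w(x)$ to maximize $ng^2(x)-AT(n)$ over $n\in\{0,\dots,K\}$. Monotone convergence, in the truncation level of $g$ and then in $K$, gives
$$\sup_{\|g\|\le1}\int\Phi(g^2)\le A,\qquad\text{where }\Phi(x)=\sup_{n\ge0}\big(nx-AT(n)\big).$$
The function Φ is convex and nondecreasing, and $\Phi(0)=0$. Since $\Phi^*(n)\le AT(n)$ for every integer $n\ge0$, we also have $\int\Phi^*(\beta^{-1})\le A$. So (O) holds, a contradiction. ∎

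Lorentz [14] determined when a Lorentz space is an Orlicz space, and (L) is a discrete condition of his type. We prove the two implications that we need, with no regularity assumption on the rate.

**Lemma 7.3.** *If (L) holds, then $\rho_1(\mathcal G)\le C\rho_2(\mathcal G)$ for all finite $\mathcal G$, where $C$ depends only on β. If $\|\cdot\|_{2,\beta}$ satisfies (O), then (L) holds.*

**Proof.** Assume (L). Put $t_k=0$ for $k<a$, and $t_k=1/(a^i\beta_{a^i})$ for $a^{i+1}\le k<a^{i+2}$, $i\ge0$. Then
$$\sum_kt_k\beta_k\le a^2\sum_i\beta_{a^{i+1}}/\beta_{a^i}<\infty.$$
Let $\|g\|_{2,\beta}\le1$ and $G_k=\int_0^{\beta_k}Q_g^2$. The sequence $(G_k)$ is nonincreasing, with sum at most one. Hence $\sum_ia^iG_{a^i}\le2$, and $Q_g^2(\beta_n)\le1/(n\beta_n)$ for $n\ge1$. The latter bound shows that $P(g^2-t_k)_+\le G_{a^i}$ when $a^{i+1}\le k<a^{i+2}$. So $\sum_kP(g^2-t_k)_+\le a+2a^2$. The first assertion follows by homogeneity.

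Now assume (O) for $\|\cdot\|_{2,\beta}$, and let $M$ be the supremum in (O). The function $B(u)^{-1/2}\mathbf 1_{[0,u]}$ has norm one. By Young's inequality, for every measurable $w\ge0$ and $0<u\le1$,
$$\frac1{B(u)}\int_0^uw\le M+\int_0^u\Phi^*(w).\tag{7.1}$$

Put $D=2(M+1)$, and apply (7.1) with $u=Dv$ and $w(x)=\beta^{-1}(x/D)$. The last integral equals $D\int_0^v\Phi^*(\beta^{-1})$, which is at most one for small $v$. For such $v$,
$$2B(v)\le B(Dv)\le B(v)+Dv\beta^{-1}(v).$$
Since $\beta^{-1}(\beta_n)\le n$, it follows that $B(\beta_n)\le Dn\beta_n$ for large $n$.

Next take an integer $c\ge D(M+1)$, and apply (7.1) with $u=\beta_n$ and $w=cn$. This gives $\beta_n\Phi^*(cn)\ge1$ for large $n$. With the nondecreasing sequence $t$ of (6.5),
$$\frac{\beta_{2cn}}{\beta_n}\le\beta_{2cn}\sum_{k<cn}t_k\le\sum_{cn\le k<2cn}t_k\beta_k .$$
For $n=(2c)^i$, the ranges of summation on the right are disjoint. Since $\sum t_k\beta_k<\infty$, condition (L) holds with $a=2c$. ∎
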